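# The Price of Sample Reuse in Learning Single Index Models with Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The L-Isotron algorithm of Kakade, Kalai, Kanade and Shamir (2011) learns a single index model by alternating perceptron updates with Lipschitz isotonic regression, always on the same sample. We ask how large this sample must be. For a weight vector of norm $W$ and excess error $\alpha$, we show that $\Omega(W^4/\alpha^3)$ examples are necessary, however long the algorithm runs and whichever iterate is returned. We also show that $\tilde O(W^4/\alpha^{19/6})$ examples suffice in any dimension. At constant accuracy the sample complexity is therefore $\tilde\Theta(W^4)$, the square of the statistical optimum. The lower bound refutes the dimension-independent guarantee originally stated for the algorithm. The upper bound improves on the best previously proved one, $\tilde O(W^6/\alpha^4)$, in both parameters.

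## 1 Introduction

In a Single Index Model (SIM), the label satisfies $\mathbb E[y|x]=u(w\cdot x)$ for an unknown vector $w$ and an unknown non-decreasing transfer function $u$. Suppose that $u$ is 1-Lipschitz, $\|x\|\le1$ and $\|w\|\le W$. By uniform convergence, empirical risk minimization then reaches excess squared error $\alpha$ from $\tilde O(W^2/\alpha^2)$ examples, in any dimension. However, it requires solving a non-convex problem.

Kalai and Sastry [KS09] gave an efficient alternative, the Isotron, whose analysis draws new examples in every iteration. Kakade, Kalai, Kanade and Shamir [KKKS11] added a Lipschitz constraint to its isotonic regression step, so that one sample could serve throughout. For the resulting L-Isotron (also called SLIsotron), their Theorem 2(2) states that some iterate has error
$$O\Big(\big(W^2\log(m/\delta)/m\big)^{1/4}\Big).\tag{1}$$
This would mean that, in terms of $W$, reusing the sample is free. However, a factor of $W$ is dropped when their Proposition 1 is substituted into their Lemma 3. The argument actually gives a sample size of $\tilde O(W^6/\alpha^4)$.

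Hu, Tian and Yang [HTY25] analyzed a projected variant in the agnostic setting. In our normalization their bound is $\tilde O(\min\{W^6/\alpha^4,\ W^4/\alpha^3+dW^2/\alpha^2\})$. A dependence of $\alpha^{-2}$ has been obtained for the related task of omniprediction by different methods, based on online learning [OKK25] or on search [BHH+26]. We know of no lower bound specific to L-Isotron. This leaves a basic question: does reusing the sample hurt the algorithm, or only its analysis?

We show that it hurts the algorithm. Up to logarithmic factors, the worst-case error of the best iterate lies between
$$(W^4/m)^{1/3}\qquad\text{and}\qquad (W^4/m)^{6/19}.$$
Thus the correct power of $W$ is four, and (1) is false. The exponent $1/4$, on the other hand, is too pessimistic. We do not close the remaining gap between $6/19\approx0.316$ and $1/3$.

Our lower bound borrows the one-hot irrelevant features that [KKKS11] used in an experiment against the unconstrained Isotron. It is similar in spirit to the overfitting results for full-batch gradient descent in [AKL21]. The upper bound keeps the potential argument of [KS09, KKKS11], but applies uniform convergence only to scores that the algorithm can reach. This idea was used for convex losses in [ALS22], where the iterates stay near a single deterministic path. Lacking convexity, we combine a description-length argument, as in adaptive data analysis [DFH+15], with a recursion on Gaussian widths.

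## 2 Setting

The examples $(x_1,y_1),\dots,(x_m,y_m)$ are i.i.d., with $x$ in the unit ball of $\mathbb R^d$ and $y\in[0,1]$. For $W\ge1$, we call the distribution a *$W$-SIM* if $\mathbb E[y|x]=u(w\cdot x)$, where $\|w\|\le W$ and $u:\mathbb R\to[0,1]$ is non-decreasing and 1-Lipschitz. The population and fixed design errors of a hypothesis $h$ are
$$\varepsilon(h)=\mathbb E\big[(h(x)-u(w\cdot x))^2\big],\qquad \hat\varepsilon(h)=\frac1m\sum_{i=1}^m(h(x_i)-u(w\cdot x_i))^2 .$$

The procedure LPAV returns the least squares fit among non-decreasing 1-Lipschitz functions. The fit is linear between the data points and constant beyond them. PAV does the same without the Lipschitz constraint.

> **Algorithm 1 (L-Isotron).** Set $w^0=0$. For $t=0,1,\dots$:
>
> 1. $u^t:=\mathrm{LPAV}\big((w^t\cdot x_1,y_1),\dots,(w^t\cdot x_m,y_m)\big)$ and $h^t(x):=u^t(w^t\cdot x)$;
> 2. $w^{t+1}:=w^t+\frac1m\sum_i(y_i-h^t(x_i))\,x_i$.

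On $\mathbb R^m$ we write $\langle a,b\rangle=\frac1m\sum_ia_ib_i$ and $\|a\|_m^2=\langle a,a\rangle$. We use the vectors with entries
$$z^t_i=w^t\cdot x_i,\qquad p^t_i=h^t(x_i),\qquad z^*_i=w\cdot x_i,\qquad f_i=u(z_i^*),\qquad \xi_i=y_i-f_i,$$
and we set $\nu=\frac1m\sum_i\xi_ix_i$. All constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal.

## 3 The Lower Bound

Our first result holds for all iterations simultaneously, so neither early stopping nor a hold-out set can circumvent it.

**Theorem 1.** *There are constants $c_1,c_2>0$ with the following property. For every $W\ge c_2$ and $m\ge c_2W^2$, there is a $W$-SIM in dimension $O(m^2)$ such that, with probability at least $0.99$, every iteration $t\ge0$ of L-Isotron satisfies*
$$\min\{\hat\varepsilon(h^t),\varepsilon(h^t)\}\ \ge\ c_1\min\Big\{1,\ \big(W^4/m\big)^{1/3}\Big\}.$$
*The bound on $\varepsilon(h^t)$ remains true if $u^t$ is replaced by any 1-Lipschitz function.*

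At $m=W^4$ the error is at least a constant, whereas (1) tends to zero as $W$ grows.

Informally, the construction works as follows. Most examples are noisy, lie on a flat part of $u$, and are spread along the first coordinate. A fraction $\alpha$ are noiseless, and fitting them requires a large first weight. They pull on that weight with force about $\alpha/W$. If the fitted link were flat on the noisy examples, nothing would resist this pull.

After $t$ iterations, however, each training score has moved by about $t/m$ towards its own label. Let $F$ be the spread of the noisy scores. As long as $F^2\ll t/m$, this slight memorization makes LPAV choose slope one across the whole noisy cluster. The resulting residuals push the first weight back with force about $F$, so they can resist any pull up to about $\sqrt{t/m}$.

We arrange for the pull to build up over $W^2/\alpha$ iterations. The algorithm is then trapped whenever $W^2/(\alpha m)\gg(\alpha/W)^2$, that is, whenever $m\ll W^4/\alpha^3$.

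## 4 The Upper Bound

We next show that no distribution is much worse. The main statement is the second one below. The first is much simpler, and explains why Thm. 1 needs a high dimension.

**Theorem 2.** *Suppose the sample is drawn from a $W$-SIM, and let $\delta\in(0,1/2)$. For each of the following choices of $\alpha$, with $T=\lceil W^2/\alpha\rceil$, L-Isotron satisfies*
$$\frac1T\sum_{t<T}\max\{\hat\varepsilon(h^t),\varepsilon(h^t)\}=O(\alpha)$$
*with probability at least $1-\delta$.*

1. *(Dimension-dependent) $\alpha=W\sqrt{(d+\log(1/\delta))/m}$. This bound also holds with PAV in place of LPAV.*
2. *(Dimension-independent) $\alpha=\big(W^4\log^4(m/\delta)/m\big)^{6/19}$.*

The first bound implies the dimension-dependent error bound stated in [KKKS11], so that error bound is unaffected by Thm. 1.

The idea behind the second bound is that the algorithm absorbs information about the noise slowly. The normalized Gram matrix has $O(2^j)$ eigenvalues of order $2^{-j}$, and in those directions the scores need about $2^j$ iterations to move appreciably. Recording each such band of directions once in about $2^j$ iterations costs $\tilde O(T)$ bits in total. We show that the scores consistent with one record form a set of small Gaussian width. The algorithm therefore behaves almost as if the dimension were $T$. Setting $d=T$ in the first bound gives $m\approx W^4/\alpha^3$.

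## 5 Proofs

Both proofs use the optimality conditions of LPAV. For $z_1\le\dots\le z_m$, its vector of fitted values is the Euclidean projection of the labels onto
$$\{p:\ 0\le p_{k+1}-p_k\le z_{k+1}-z_k\ \text{ for }1\le k<m\}.$$
Clipping preserves this set, so the fitted values lie within the range of the labels.

**Lemma 1.** *Let $p$ belong to this set, and let $\sigma_k=\sum_{i>k}(y_i-p_i)$. Then $p$ is the projection of $y$ if and only if $\sigma_0=0$ and, for $1\le k<m$,*
$$\sigma_k>0\ \Rightarrow\ p_{k+1}-p_k=z_{k+1}-z_k,\qquad\quad \sigma_k<0\ \Rightarrow\ p_{k+1}=p_k .$$

*Proof.* Take $p_1$ and the increments $p_{k+1}-p_k$ as variables. The constraints then form a box, and the partial derivatives of $\sum_i(y_i-p_i)^2$ are the numbers $-2\sigma_k$. ∎

### 5.1 Proof of Thm. 1

Let $\gamma>0$ be a sufficiently small constant. Hidden constants in this subsection do not depend on $\gamma$, and $a\approx b$ means $a=(1+O(\sqrt\gamma))\,b$, entrywise for vectors. Take $c_2=\gamma^{-8}$ and define
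$$\eta=\frac2W,\qquad \mu=\gamma^2\min\{1,(\eta^4m)^{-1/3}\},\qquad \kappa=\sqrt{\gamma/m},\qquad \zeta=\kappa/\mu .$$
Then $\eta\le\gamma^4$. Checking the two cases of the minimum gives $\eta\mu\sqrt m\ge\gamma^{-2}$. This and the definition of $\mu$ yield
$$\zeta\le\gamma^{5/2}\eta,\qquad\qquad \eta^2\mu^{3/2}\le\gamma^3/\sqrt m.\tag{2}$$

**The distribution.** Let $x=(\chi,\,e_I/\sqrt2)$, where $e_I$ is a uniformly random standard basis vector in dimension $1000m^2$. Independently of $I$, draw $\chi\in\mathbb R^3$ and $y$ as follows.

| type | probability | $\chi$ | $y$ |
|---|---|---|---|
| N | $1-3\mu$ | $(\gamma s,\,0,\,0)$, with $s$ uniform on $[-1,1]$ | uniform on $\{0,\frac12\}$, independent of $s$ |
| A | $\mu$ | $(-2\zeta,\,-2\eta,\,\frac12)$ | $\frac12$ |
| B | $\mu$ | $(\eta+\zeta,\,-2\eta,\,\frac12)$ | $1$ |
| C | $\mu$ | $(-\eta,\,3\eta,\,\frac12)$ | $1$ |

Clearly $\|x\|\le1$. Let $w=\eta^{-1}(1,1,1,0,\dots,0)$, so that $\|w\|\le W$, and put $M=1/(2\eta)$. Let $u$ equal $\frac14$ on $(-\infty,M-4]$, $\frac12$ on $[M-3,M-2]$ and $1$ on $[M-1,\infty)$, and be linear in between. Then $\mathbb E[y|x]=u(w\cdot x)$, so this is a $W$-SIM.

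**The sample.** By a union bound and the Chebyshev and Dvoretzky–Kiefer–Wolfowitz inequalities, the following hold together with probability at least $0.99$.

- The indices $I_1,\dots,I_m$ are distinct.
- The empirical frequencies $\mu_A,\mu_B,\mu_C$ of the noiseless types are $\mu+O(\sqrt{\mu/m})$.
- Each of the labels $0$ and $\frac12$ occurs on a fraction $\frac12+O(m^{-1/2})$ of the type N examples.
- The empirical distribution functions $G_0,G_1$ of $s$ in these two label classes are uniformly within $O(m^{-1/2})$ of the true one.

The rest of the argument is deterministic on this event. Let $\bar\chi$ and $\bar y$ be the sample means, $\Sigma$ the sample covariance matrix of $\chi$, and $b$ the sample covariance of $\chi$ with $y$.

The quantities $\eta(\mu_B-\mu_C)$, $\frac\gamma m\sum_{i\in N}s_i$ and $\frac\gamma m\sum_{i\in N}s_iy_i$ are all $O(\gamma/\sqrt m)=O(\sqrt\gamma\,\kappa)$. Substituting from the table therefore gives
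$$\bar y\approx\tfrac14,\qquad \bar\chi\approx\big(-\kappa,\,-\eta\mu,\,\tfrac32\mu\big),\qquad b\approx\big(\tfrac14\kappa,\ \tfrac14\eta\mu,\ \tfrac78\mu\big),$$
$$\Sigma_{11}\approx\tfrac13\gamma^2,\qquad \Sigma_{12}\approx-5\eta^2\mu,\qquad \Sigma_{13}\approx-\tfrac12\kappa,\qquad \Sigma_{23}\approx-\tfrac12\eta\mu .$$

**A linear recursion.** We will show that L-Isotron exactly tracks gradient descent for the linear regression of $y$ on $\chi$. Let $\rho=1/(2m)$ and $\theta=1/(1-\rho)$. Starting from $v^0=0\in\mathbb R^3$, define
$$r^t_i=(y_i-\bar y)-v^t\cdot(\chi_i-\bar\chi),\qquad g^t=\frac1m\sum_ir^t_i\chi_i=b-\Sigma v^t,\qquad v^{t+1}=v^t+\theta g^t .$$
Note that $\sum_ir^t_i=0$. We write $r_A,r_B,r_C$ for the residuals of the noiseless types, and omit $t$ when it is clear. Put
$$S=\mu_Ar_A+\mu_Br_B+\mu_Cr_C,\qquad F_t=\gamma v_1^t .$$

**Lemma 2.** *For all $t\ge0$ we have $g^t\ge0$ entrywise. For all $t\ge1$:*

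- *(a) $0<v^t_1=O(\mu)$ and $F_t=O(\sqrt{\gamma t/m})$;*
- *(b) $\max_{i\in N}v^t\cdot\chi_i<v^t\cdot\chi_A<v^t\cdot\chi_B<v^t\cdot\chi_C$;*
- *(c) the numbers $\mu_Cr_C$, $\ \mu_Br_B+\mu_Cr_C$ and $S$ are non-negative.*

*Proof.* The matrix $\Sigma$ has negative off-diagonal entries, and diagonal entries at most $\frac14$. So $\mathrm{Id}-\theta\Sigma$ has non-negative entries, and $g^t=(\mathrm{Id}-\theta\Sigma)^tb\ge0$. Thus $v^t$ is non-decreasing in $t$, and $v^t\ge b>0$ for $t\ge1$. Since
$$g_3=S/2,\qquad g_2=\eta(5\mu_Cr_C-2S),$$
we also get $S\ge0$ and $r_C\ge0$ for all $t\ge0$.

(a) The inequality $r_C\ge0$ implies $v\cdot(\chi_C-\bar\chi)\le1$, and hence $\eta v_2+v_3=O(1+\eta v_1)$. Write
$$g_1^t=\phi_t-\Sigma_{11}v^t_1,\qquad\text{where}\quad \phi_t=b_1+|\Sigma_{12}|v_2^t+|\Sigma_{13}|v_3^t .$$
As $g_1\ge0$ and $\kappa\le\eta\mu$, we have $\gamma^2v_1=O(\phi_t)=O(\eta\mu)(1+\eta v_1)$. It follows that
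$$v_1=O(\eta\mu/\gamma^2)=O(\mu),\qquad \eta v_2+v_3=O(1),\qquad \phi_t=O(\kappa+\eta^2\mu v^t_2).\tag{3}$$

All residuals are therefore $O(1)$, so $g_2=O(\eta\mu)$. Hence $v^t_2=O(\min\{\eta\mu t,1/\eta\})=O(\sqrt{\mu t})$. By (2) and (3),
$$\phi_t=O\big(\sqrt{\gamma/m}+\gamma^3\sqrt{t/m}\big).$$
Since $\phi_t$ is non-decreasing, $v_1^t\le\phi_t\min\{\theta t,1/\Sigma_{11}\}$. Therefore $F_t=O(\phi_t\min\{\sqrt t,1/\gamma\})=O(\sqrt{\gamma t/m})$.

(b) The middle inequality holds because $v\cdot(\chi_B-\chi_A)=(\eta+3\zeta)v_1>0$.

For the last inequality, $v_2\ge b_2$ and (2) give $\kappa=O(\gamma^{5/2}v_2)$. So $v_1=O(\phi_t/\gamma^2)=O(\sqrt\gamma\,v_2)$, and $v\cdot(\chi_C-\chi_B)=5\eta v_2-(2\eta+\zeta)v_1>0$.

For the first inequality, let $H_t=v^t_3/2-2\eta v^t_2$. Then $H_0=0$ and
$$H_{t+1}-H_t=\theta S/4-O(\eta^2\mu).$$
By (3), $r_A+r_B=1-2H_t+O(\sqrt\gamma)$. If $H_t\le\frac14$, then $r_C\ge0$ gives $S\ge\mu(\frac12-O(\sqrt\gamma))$, and so $H_{t+1}\ge H_t+\mu/10$. If $H_t>\frac14$, then $H_{t+1}\ge\frac14-O(\eta^2\mu)$. By induction, $H_t\ge\mu/10$ for all $t\ge1$.

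Consequently $v\cdot\chi_A=H_t-2\zeta v_1\ge\mu/20$, whereas $v\cdot\chi_i\le F_t=O(\gamma\mu)$ for $i\in N$.

(c) Only the middle number remains. If $r_B\ge0$, it is clearly non-negative. If $r_B<0$, then $r_A=r_B-\frac12+O(\eta\mu)<0$, and $\mu_Br_B+\mu_Cr_C=S-\mu_Ar_A>0$. ∎

The next lemma shows that LPAV returns a line of slope one across the entire sample, in every iteration.

**Lemma 3.** *Let $\lambda_t=(1-\rho)^t$. For every $t\ge0$ there is a number $k_t$ such that, for all $i$,*
$$z^t_i=(1-\lambda_t)\,y_i+\lambda_t\,v^t\cdot\chi_i+k_t,\qquad\qquad p^t_i=y_i-\lambda_tr^t_i .$$

*Proof.* Both identities hold at $t=0$, where all scores vanish and the fit is $\bar y$. Suppose they hold at time $t$. Since the indices $I_i$ are distinct,
$$z_i^{t+1}=z_i^t+\lambda_t\,g^t\cdot\chi_i+\rho\lambda_tr_i^t=(1-\lambda_t+\rho\lambda_t)\,y_i+\lambda_t\big((1-\rho)v^t+g^t\big)\cdot\chi_i+\text{const}.$$
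This is the first identity at time $t+1$.

It remains to deduce the second identity from the first, for $t\ge1$. The candidate fit $y-\lambda_tr^t$ differs from $z^t$ by a constant vector, so it is feasible and all its Lipschitz constraints are tight. Its residuals sum to zero. By Lemma 1, it suffices to prove that
$$\sum_{i\in\mathcal L}r^t_i\le0\quad\text{for every set of the form }\mathcal L=\{i:z_i^t\le\tau\}.\tag{4}$$

By Lemma 2(b), the scores order the types as N, A, B, C. If $\mathcal L$ is not contained in N, its complement consists of types B and C, or of type C, or is empty. Then (4) follows from Lemma 2(c).

So let $\mathcal L\subseteq N$. The average residual on N is non-positive, because $S\ge0$. It is therefore enough to prove (4) for the centered residuals
$$r_i'=(y_i-\bar y_N)-F_t(s_i-\bar s_N),$$
where $\bar y_N$ and $\bar s_N$ are averages over N. These residuals sum to zero over N. They are negative when $y_i=0$ and positive when $y_i=\frac12$.

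For some $s_0$, the set $\mathcal L$ consists of the examples with label $0$ and $s_i\le s_0$, together with those with label $\frac12$ and $s_i\le s_0-\ell$. Here, by Lemma 2(a),
$$\ell=\frac{1-\lambda_t}{2\lambda_tF_t}\ \ge\ \frac{t}{4mF_t}\ =\ \Omega\Big(\sqrt{t/(\gamma m)}\Big).$$

If $\mathcal L$ contains no label $\frac12$, or contains every label $0$, the claim follows from the signs of the $r'_i$. Otherwise $-1\le s_0-\ell\le s_0\le1$. Let $n_0,n_1$ be the sizes of the two label classes, and let $n=n_0+n_1$. Then
$$\frac1n\sum_{i\in\mathcal L}r_i'\ \le\ \frac{n_0n_1}{2n^2}\big(G_1(s_0-\ell)-G_0(s_0)\big)+2F_t\ \le\ -\frac\ell{20}+O\big(\sqrt{t/m}\big),$$
which is negative when $\gamma$ is small. ∎

We can now finish the proof. By Lemma 3, the first coordinate of $w^t$ equals $\sum_{t'<t}\lambda_{t'}g_1^{t'}$, which lies in $[0,v_1^t]$. So two points of types A and B with the same index $I$ have scores within $O(\eta\mu)$ of each other, while their labels differ by $\frac12$. For any 1-Lipschitz link, the population error is therefore at least
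$$\tfrac\mu2\big(\tfrac12-O(\eta\mu)\big)^2\ge\mu/10 .$$

For the fixed design error, recall that $p^t-z^t$ is a constant vector.

- If $\lambda_t\ge\frac12$, the fitted values of types A and B differ by at most $\frac14+O(\eta\mu)$. Hence $\hat\varepsilon(h^t)\ge\mu/40$.
- If $\lambda_t<\frac12$, any two type N examples with different labels have fitted values at least $\frac14-2F_t$ apart, although their conditional means agree. There are at least $m/3$ disjoint such pairs, so $\hat\varepsilon(h^t)\ge1/100$.

Since $\mu=\gamma^2\min\{1,(W^4/(16m))^{1/3}\}$, the theorem follows. ∎

### 5.2 Proof of Thm. 2

We may assume that $\alpha\le1$. We may also assume that $m$ exceeds a large constant, since otherwise $\alpha=\Omega(1)$. Let $\Lambda=\log(m/\delta)$. We use a bounded number of events of probability at least $1-\delta$ each, and rescaling $\delta$ affects only constants. One of these events is the standard bound $\|\nu\|=O(\sqrt{\log(1/\delta)/m})$ for an average of independent, centered vectors in the unit ball.

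We first recall the potential argument of [KKKS11]. Modify $u$ outside $[-W,W]$ so that it has slope one until it reaches $0$ and $1$. Let $\psi:[0,1]\to[-W-1,W+1]$ be a right inverse of $u$, so that $\psi(b)-\psi(a)\ge b-a$ for $b\ge a$.

**Lemma 4.** *If $p$ is the LPAV or PAV fit of labels $y'\in[0,1]^m$ on scores $z$, then*
$$\langle y'-p,\,z^*-z\rangle\ \ge\ \|f-p\|_m^2+\langle y'-f,\,z^*-\psi(p)\rangle .$$

*Proof.* Sort the scores. Summation by parts gives
$$m\langle y'-p,\psi(p)-z\rangle=\sum_{k=1}^{m-1}\sigma_k\big[\psi(p_{k+1})-\psi(p_k)-(z_{k+1}-z_k)\big].$$
Every term is non-negative by Lemma 1. The same holds for PAV, where $\sigma_k\le0$ unless $z_{k+1}=z_k$, and $\sigma_k<0$ forces $p_{k+1}=p_k$.

Hence the left side of the lemma is at least $\langle y'-p,z^*-\psi(p)\rangle$. Finally, $(f_i-p_i)(z_i^*-\psi(p_i))\ge(f_i-p_i)^2$, because $u$ is non-decreasing and 1-Lipschitz. ∎

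Let $\Delta_t=\|w^t-w\|^2-\|w^{t+1}-w\|^2$. We have $\|w^{t+1}-w^t\|\le\|\nu\|+\|f-p^t\|_m$, and both terms on the right are at most one. Expanding the square gives
$$\Delta_t\ \ge\ 2\langle y-p^t,z^*-z^t\rangle-\hat\varepsilon(h^t)-3\|\nu\|.\tag{5}$$

**The dimension-dependent bound.** By the VC inequality, with probability at least $1-\delta$, every affine halfspace $H$ satisfies $|\frac1m\sum_i\xi_i\mathbf 1\{x_i\in H\}|=O(\alpha/W)$. A monotone $[0,1]$-valued function of a linear score is an average of halfspace indicators. Both $z^*$ and $\psi(p^t)$ are monotone functions of linear scores, bounded by $W+1$. Therefore $|\langle\xi,z^*-\psi(p^t)\rangle|=O(\alpha)$.

Lemma 4 and (5) now give $\Delta_t\ge\hat\varepsilon(h^t)-O(\alpha)$. Summing over $t<T$ bounds the average of $\hat\varepsilon(h^t)$ by $O(\alpha)$. The same representation shows that all possible hypotheses lie in a class of Rademacher complexity $O(\sqrt{d/m})$, which transfers the bound to $\varepsilon(h^t)$.

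**The dimension-independent bound.** Let $\tilde p^t$ be the LPAV fit of the noiseless labels $f$ on the scores $z^t$, and let $D_t=\|p^t-\tilde p^t\|_m$. In (5), split
$$y-p^t=\xi+(f-\tilde p^t)+(\tilde p^t-p^t).$$
Lemma 4 with $y'=f$ gives $\langle f-\tilde p^t,z^*-z^t\rangle\ge\|f-\tilde p^t\|_m^2\ge\hat\varepsilon(h^t)-2D_t$. Applying Cauchy–Schwarz to the other two parts, we obtain
$$\Delta_t\ \ge\ \hat\varepsilon(h^t)-\big(2\|w^t-w\|+4\big)\big(\|\nu\|+D_t\big).\tag{6}$$

The new ingredient is a bound on $D_t$ along the actual trajectory, which is proved in Appendix A. Write $\bar\varepsilon=\frac1T\sum_{t<T}\hat\varepsilon(h^t)$.

**Proposition 1.** *There is a constant $c_3$ such that the following holds. Let $L\ge c_3\Lambda^2$ be a power of two with $TL\le m$. Then with probability at least $1-2\delta$,*
$$\frac1T\sum_{t<T}D_t=O\left(\Big(\frac{\Lambda^2}m\Big)^{1/3}+\Lambda\sqrt{\frac{TL}m}+\frac{\Lambda^{3/2}\,\bar\varepsilon^{\,1/8}}{L^{1/2}\,m^{1/4}}\right).$$

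Our choice of $\alpha$ means that $m=W^4\Lambda^4\alpha^{-19/6}$. Let $L$ be the least power of two that is at least $c_3\Lambda^2\alpha^{-1/6}$. Then $TL=O(\sqrt m)$, so the proposition applies.

Put $q=\bar\varepsilon/\alpha$. The first two terms in the proposition are $O(\alpha/W)$, as is $\|\nu\|$. The third is $O(q^{1/8}\alpha/W)$. Thus
$$E:=\sum_{t<T}(\|\nu\|+D_t)=O\big(W(1+q^{1/8})\big).$$

Let $R=\max_{t\le T}\|w^t-w\|$. Summing (6) up to the time at which this maximum is attained gives $R^2\le W^2+(2R+4)E$, so $R=O(W+E)$. Summing (6) over all $t<T$ then gives
$$W^2q\ \le\ T\bar\varepsilon\ \le\ W^2+(2R+4)E\ =\ O\big(W^2(1+q^{1/4})\big).$$
Hence $q=O(1)$. This shows that $\bar\varepsilon=O(\alpha)$ and $R=O(W)$.

Finally, apply Lemma 5 of the appendix with $a=0$ and $r=1$. It shows that the hypotheses with weight norm $O(W)$ and link in the class $\mathcal U$ defined there have Gaussian width $O(\Lambda W)$ on every sample. By symmetrization, contraction and McDiarmid's inequality, with probability at least $1-\delta$ they all satisfy $|\varepsilon(h)-\hat\varepsilon(h)|=O(\Lambda W/\sqrt m)=O(\alpha)$. ∎

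## A Proof of Proposition 1

We condition on $x_1,\dots,x_m$ throughout. For a bounded set $Z\subset\mathbb R^m$, define its Gaussian width by
$$\omega(Z)=\mathbb E\sup_{z\in Z}\ m^{-1/2}\sum_i\Gamma_iz_i,$$
where the $\Gamma_i$ are independent standard Gaussians. Balls $B(a,r)$ and covering numbers $\mathcal N(Z,s)$ refer to the norm $\|\cdot\|_m$. We use the following standard facts (see [Ver18]).

- **(F1)** The width is monotone, translation invariant and additive under Minkowski sums. For a linear map $A$, we have $\omega(AZ)\le\|A\|_{\rm op}\,\omega(Z)$.
- **(F2)** (Sudakov, Dudley.) We have $\log\mathcal N(Z,s)=O(\omega(Z)^2/s^2)$. For any $s_0>0$, we have $\omega(Z)=O\big(s_0\sqrt m+\int_{s_0}^\infty\sqrt{\log\mathcal N(Z,s)}\,ds\big)$.
- **(F3)** (Symmetrization, and Talagrand's inequality for convex Lipschitz functions.) Fix $Q\subseteq B(0,r)$ and $k\ge1$. With probability at least $1-e^{-k}$, we have $\sup_{a\in Q}\langle\xi,a\rangle=O\big((\omega(Q)+r\sqrt k)/\sqrt m\big)$.

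Let $\mathcal U$ be the class of non-decreasing 1-Lipschitz functions $\mathbb R\to[0,1]$ that are constant on $(-\infty,-m]$ and on $[m,\infty)$. Since $\|w^t\|\le t$, every link fitted on the scores of the first $T\le m$ iterations lies in $\mathcal U$.

The class of differences $\mathcal V=\mathcal U-\mathcal U$ is convex, contains $\mathcal U$ and $0$, and consists of 1-Lipschitz functions. Write $\mathcal V(Z)$ for the set of vectors $(\varphi(z_i))_{i\le m}$ with $\varphi\in\mathcal V$ and $z\in Z$.

**Lemma 5.** *For any bounded $Z$, any $a\in\mathbb R^m$ and any $r\in[1/m,1]$,*
$$\omega\big(\mathcal V(Z)\cap B(a,r)\big)=O\big(\Lambda(\sqrt r+\omega(Z))\big).$$

*Proof.* Let $1/m\le s\le1$. For $\varphi\in\mathcal U$, record $\lfloor\varphi(ks)/s\rfloor$ at the grid points $ks\in[-m-s,m+s]$. This is a non-decreasing sequence of length $O(m/s)$ with entries in $\{0,\dots,\lfloor1/s\rfloor\}$, so there are $\exp(O(\Lambda/s))$ possible records. Two functions with the same record differ by at most $2s$ everywhere.

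Combine the resulting cover of $\mathcal V$ with an $s$-cover of $Z$. By (F2), the set in question has an $O(s)$-cover of logarithmic size $O(\Lambda/s+\omega(Z)^2/s^2)$. Its diameter is at most $2r$. Dudley's bound, with $s_0$ a constant multiple of $1/m$, now gives the claim. ∎

**Transcripts.** Let $K$ be the matrix with entries $x_i\cdot x_j/m$. It is positive semidefinite with trace at most one. The update rule gives
$$z^t=tK\xi+a^t,\qquad\text{where}\quad a^t=\sum_{s<t}K(f-p^s).$$
Here $(K\xi)_i=\nu\cdot x_i$, and $\|a^t\|_m\le m$ for $t<T$.

Let $J=\lceil\log_2(TL)\rceil=O(\Lambda)$. For $0\le j<J$, let $\Pi_j$ be the spectral projection of $K$ onto the eigenvalues in $(2^{-j-1},2^{-j}]$. Its rank is at most $2^{j+1}$. Let $\Pi_J$ project onto the remaining eigenvalues. Then $\|K\Pi_j\|_{\rm op}\le2^{-j}$ for every $j\le J$.

Put $\tau_j=\max\{1,2^j/L\}$, and let $t_j$ be the largest multiple of $\tau_j$ not exceeding $t$. For $t<T$ we have $t_J=0$, and
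$$z^t=tK\xi+\sum_{j<J}\Pi_ja^{t_j}+\sum_{j\le J}\ \sum_{s=t_j}^{t-1}K\Pi_j(f-p^s).\tag{7}$$

Choose $\nu_0$ of order $\sqrt{\Lambda/m}$ so that $\|\nu\|\le\nu_0$ with probability at least $1-\delta$. Call a label vector $y'\in[0,1]^m$ *admissible* if $\|\frac1m\sum_i(y'_i-f_i)x_i\|\le\nu_0$. The *transcript* of an admissible $y'$ consists of the following information about the run of L-Isotron on $y'$.

1. For each $t<T$, the least positive multiple $\beta_t$ of $1/m$ with $\|p^t-f\|_m\le\beta_t$.
2. For each $j<J$ and each positive multiple $t<T$ of $\tau_j$, a point nearest to $\Pi_ja^t$ in a fixed $m^{-2}$-net of $B(0,m)\cap\operatorname{range}(\Pi_j)$.

The $j$-th net can be chosen of logarithmic size $O(2^j\Lambda)$, and it is used at most $TL/2^j$ times. Hence there are at most $\exp(O(TL\Lambda^2))$ transcripts.

For a transcript $\pi$, let $Z^t_\pi$ and $P^t_\pi$ be the sets of vectors $z^t$ and $p^t$ produced by admissible label vectors with transcript $\pi$. This family of sets does not depend on the observed labels.

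**Lemma 6.** *For every transcript $\pi$,*
$$\frac1T\sum_{t<T}\omega(Z^t_\pi)=O\Big(T\nu_0+\frac{\Lambda^2}L\cdot\frac1T\sum_{t<T}\sqrt{\beta_t}\Big).$$

*Proof.* The first term of (7) lies in $\{(v\cdot x_i)_i:\|v\|\le T\nu_0\}$, a set of width at most $T\nu_0$. Given $\pi$, the second term lies in a fixed ball of radius $Jm^{-2}$, whose width is at most $Jm^{-3/2}=O(\nu_0)$. By (F1),
$$\omega(Z_\pi^t)\ \le\ O(T\nu_0)+\sum_{j\le J}2^{-j}\sum_{s=t_j}^{t-1}\omega(P^s_\pi).$$

Sum this over $t<T$. For fixed $j$, each index $s$ appears at most $\tau_j-1\le2^j/L$ times. Moreover, $P^s_\pi\subseteq\mathcal V(Z^s_\pi)\cap B(f,\beta_s)$, so Lemma 5 gives
$$\sum_{t<T}\omega(Z_\pi^t)\ \le\ O(T^2\nu_0)+O\Big(\frac{\Lambda^2}L\Big)\sum_{s<T}\big(\sqrt{\beta_s}+\omega(Z^s_\pi)\big).$$
If $c_3$ is large enough, the factor $O(\Lambda^2/L)$ is at most $\frac12$. The widths on the right can then be absorbed on the left. ∎

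*Proof of Proposition 1.* For each transcript $\pi$ and each $t<T$, set
$$r=r_{\pi,t}=c_4\left[\Big(\frac{\Lambda^2}m\Big)^{1/3}+\Lambda\sqrt{\frac{TL}m}+\frac{\sqrt{\Lambda\,\omega(Z^t_\pi)}}{m^{1/4}}\right],\qquad Q_{\pi,t}=\mathcal V(Z_\pi^t)\cap B(0,r),$$
where $c_4$ is a large constant.

Apply (F3) with $k=O(TL\Lambda^2)$, together with Lemma 5 and a union bound. With probability at least $1-\delta$, every pair $(\pi,t)$ with $r\le1$ satisfies
$$\sup_{a\in Q_{\pi,t}}\langle\xi,a\rangle\ \le\ O\left(\frac{\Lambda\sqrt r+\Lambda\,\omega(Z_\pi^t)+r\Lambda\sqrt{TL}}{\sqrt m}\right)\ \le\ r^2.\tag{8}$$

Assume that (8) holds and that the observed labels are admissible, with transcript $\pi$. We claim that $D_t\le r_{\pi,t}$ for every $t<T$. Since $D_t\le1$, we may suppose that $r=r_{\pi,t}\le1$.

The vectors $p^t$ and $\tilde p^t$ are the projections of $y$ and $f$ onto the same convex set. Hence $D_t^2\le\langle\xi,p^t-\tilde p^t\rangle$. If $D_t>r$, then $a=(r/D_t)(p^t-\tilde p^t)$ belongs to $Q_{\pi,t}$ and satisfies $\langle\xi,a\rangle\ge rD_t>r^2$. This contradicts (8), which proves the claim.

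Finally, $\beta_t\le\hat\varepsilon(h^t)^{1/2}+1/m$, so Jensen's inequality gives $\frac1T\sum_t\sqrt{\beta_t}\le\bar\varepsilon^{\,1/4}+m^{-1/2}$. By Lemma 6,
$$\frac1T\sum_{t<T}\omega(Z^t_\pi)=O\Big(T\sqrt{\Lambda/m}+\Lambda^2\bar\varepsilon^{\,1/4}/L\Big).$$
Averaging $D_t\le r_{\pi,t}$ over $t<T$, and using the concavity of the square root, yields the proposition. ∎
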